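# Wasserstein Ranking: One Outlier Ordering for Every Contamination Level and Every Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ points in a metric space, some of which have been replaced by an adversary, we must decide which points to discard. We prove that a single ordering of the points, computed from their pairwise distances alone, solves this problem for all contamination levels and all Wasserstein distances at once. For every $m\le 0.49n$, if at most $m$ points were replaced, then discarding exactly the first $m$ gives $W_p$ error $O(\rho_p+W_p(P_n,P^*))$ for every $p\in[1,\infty]$. Here $\rho_p$ is the resilience of the clean distribution $P^*$ itself, and $W_p(P_n,P^*)$ is the sampling error of the clean data. The constant is absolute, and the term $\rho_p$ is necessary for every $P^*$. A deterministic polynomial-time version loses a factor $1+\kappa/p$, where $\kappa\le\log n$ is the intrinsic dimension of the clean sample. Filtering by maximal Wasserstein distance has no such guarantee: with exponent one it retains hidden outliers, and with any larger finite exponent two outliers make its error arbitrarily large.

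## 1 Introduction

Let $x_1,\dots,x_n$ be points of a Polish metric space $(\mathcal X,d)$, typically independent draws from a distribution $P^*$, and let $P_n$ be their empirical measure. An adversary who sees these points produces $\widetilde x_1,\dots,\widetilde x_n$ subject only to
$$\#\{i:\widetilde x_i\ne x_i\}\le m=\alpha n .$$
A sample selection method deletes $m$ of the observed points and returns the empirical measure of the others.

Xu, Chen and Huang (2026) advocate sample selection as a preprocessing step that does not depend on the downstream task. Their Wasserstein Filtering (WF) estimator retains the subsample farthest in $W_1$ from the observed data. They analyze it for known $\alpha$ under a "far exclusion and local projection" model, which assumes that the maximizer drops every distant outlier.

Their experiments pursue a more ambitious goal. They evaluate whole rankings of the data, try to dispense with $\alpha$, use $W_2$ as well as $W_1$, and target outliers surrounded by clean points. This suggests the following question.

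> *Can the data be ranked once, so that deleting the top $m$ points is an optimal response to $m$ arbitrary corruptions, whatever the value of $m$, the clean distribution and the Wasserstein distance?*

There are two obstacles. First, different exponents are sensitive to different outliers. A large group at moderate distance matters for $W_1$, while one point in a hole of the support can determine the error in $W_\infty$. Second, different contamination levels compete for the same positions. A remote cluster of $m$ outliers must fill all of the first $m$ positions, which leaves none for points that look suspicious at smaller levels. We show that the answer is nevertheless yes.

### 1.1 Key Contributions

1. **A universal ranking.** In every metric space, one ordering attains the optimal contamination error up to an absolute constant, simultaneously for all $P^*$, all $p\in[1,\infty]$ and all $\alpha\le0.49$ (Theorems 1 and 2). The outliers are arbitrary, and exactly $\alpha n$ points are deleted.
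2. **A polynomial-time ranking.** Minimum cuts and linear programs give the same guarantee up to a factor $1+\kappa/p$ (Theorem 3). The dimension $\kappa$ refers to the clean points only and is not an input. The same ranking attains the standard rates under moment conditions without this factor.
3. **Limits of distance maximization.** Maximizing $W_q$ fails to achieve this guarantee for every finite $q\ge1$, even when $\alpha$ is known (Proposition 1).

Section 2 constructs the ranking, Section 3 states its guarantees, and Section 4 concludes. All proofs are in the Supplementary Material.

### 1.2 Related Work

Our benchmark is resilience, introduced by Steinhardt, Charikar and Valiant (2018). Zhu, Jiao and Steinhardt (2022) connected it with the minimum distance method of Donoho and Liu (1988). Nietert, Cummings and Goldfeld (2023) developed this theory for $W_p$. Their estimator takes $p$, $\alpha$ and a distribution class as inputs, and its error is governed by the worst resilience in the class. For one given pair $(p,\alpha)$, the class can be avoided by searching for the most resilient subsample. That search takes exponential time, and its answer depends on the pair.

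Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) give polynomial-time filters for $W_1$ and its sliced versions, under covariance or stability conditions with known parameters. To our knowledge, no single estimator was known to match the resilience of every $P^*$ for all $p$, even with unlimited computation and known $\alpha$. Our notion of optimality compares an estimator with one that knows a small neighborhood of $P^*$. Feldman et al. (2024) use this kind of comparison for private estimation in $W_1$.

Outlier rankings are commonly based on nearest neighbors or on the distance to a measure (Chazal, Cohen-Steiner and Mérigot, 2011). Gu, Akoglu and Rinaldo (2019) analyze these scores under separation and regularity conditions, and Jiang and Zhou (2026) apply them to robust clustering. Our isolated sets extend the nearest-neighbor criterion from points to groups.

Nested solutions and solutions that are good for all norms have precedents in approximation algorithms (Mettu and Plaxton, 2003; Azar et al., 2004). We use the random partitions of Calinescu, Karloff and Rabani (2005), with the analysis of Mendel and Naor (2007). Our peeling argument resembles expander pruning (Saranurak and Wang, 2019), and it charges deleted clean points to deleted outliers as in Diakonikolas et al. (2019).

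## 2 Methodology

### 2.1 Estimator

Fix $\varepsilon=1/100$, so that $0.49=\frac12-\varepsilon$. Any $\varepsilon\in(0,1/6]$ works, with constants depending only on $\varepsilon$.

Let $X$ be the observed sample, with $n\ge3$. Points are always counted with multiplicity, and ties are broken by index. For $A\subseteq X$, put
$$N_u(A)=\{x\in X:d(x,A)\le u\}.$$
Given a real number $M\in[1,n/2]$, call $A$ **$u$-isolated** if $|N_u(A)|\le M$. Isolation passes to subsets and to smaller radii. Moreover, if $A$ is $2u$-isolated, then $N_u(A)$ is $u$-isolated.

The *Wasserstein Ranking* (WR) is built in three steps.

**Step 1: certificates.** Let $\mathcal A_M$ consist of $1$ and those of $2,4,8,\dots$ that are at most $\varepsilon M/8$. A *certificate of size* $a\in\mathcal A_M$ is a pair $(u_a,D_a)$ such that

- **(C1)** $D_a\subseteq X$ is $u_a$-isolated;
- **(C2)** every $2u_a$-isolated set disjoint from $D_a$ has fewer than $a$ points.

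We compute one certificate of each size, by either method of Section 2.2.

**Step 2: a transport score.** Scan the sizes in increasing order. Select the size $1$. Select each later size $a$ if $u_a\le u_{a'}/2$, where $a'$ is the most recently selected size. Let $D$ be the union of the selected sets $D_a$, and put $\lambda=8/\varepsilon$. The score $h_M$ is a solution of the linear program
$$\max\Big\{\sum_{x\in D}h(x)-\lambda\sum_{x\in X\setminus D}h(x)\ :\ h:X\to[0,\infty)\text{ is 1-Lipschitz}\Big\}.\tag{1}$$
This is the dual of transporting one unit from each point of $D$ to the other points, each of which has capacity $\lambda$.

**Step 3: merging the scores.** For $1\le i\le n/2$, let $j(i)=\lceil\log_4 i\rceil$. For each resulting level $j$, define
$$M_j=\min\{8\cdot4^j,\ n/2\},\qquad g_j=\max_{0\le l\le j}h_{M_l}.$$
Write $g^{(1)}\ge\dots\ge g^{(n)}$ for the ordered values of a function $g$. The threshold of level $j$ is
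$$\theta_j=2\max_{4^{j+1}<\ell\le n/2}\Big(g_{j(\ell)}^{(\ell-4^j)}-g_{j(\ell)}^{(\ell+4^j)}\Big),\tag{2}$$
where $\ell$ is an integer and an empty maximum is zero.

> **Algorithm 1 (Wasserstein Ranking).** Start with an empty list.
>
> 1. For $i=1,\dots,\lfloor n/2\rfloor$, put $h=h_{M_{j(i)}}$. While the list has fewer than $i$ entries and some unlisted point has $h>\theta_{j(i)}$, append an unlisted point with the largest value of $h$.
> 2. Append all remaining points in any order.

The estimator $\widehat P_m$ is the uniform measure on the points left after deleting the first $m$ entries.

The thresholds resolve the competition between levels. A large, sharply separated group produces a large gap in (2). Lower levels then leave their positions vacant unless they find points with still larger scores.

### 2.2 Algorithms

Let $\mathcal U$ consist of zero, the pairwise distances in $X$, and their halves. The operations $N_u$ and $N_{2u}$ do not change when $u$ is rounded down to $\mathcal U$, so only these radii need to be examined.

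#### 2.2.1 ExactWR

For each $M$ and $a$, `ExactWR` finds a certificate of smallest radius by exhaustive search.

#### 2.2.2 CutWR

For each $u\in\mathcal U$, `CutWR` finds a set $D(u)$ maximizing
$$|A|-\frac{a}{2M}\,|N_{2u}(A)|\quad\text{over}\quad A\subseteq\{x\in X:\{x\}\text{ is }2u\text{-isolated}\}.\tag{3}$$
It returns the smallest $u$ for which $D(u)$ is $u$-isolated, together with $D(u)$. Such a radius exists, because $D(u)$ is empty when $u$ is the diameter of $X$.

Condition (C2) holds automatically. If $A$ is $2u$-isolated and disjoint from $D(u)$, comparing $D(u)$ with $D(u)\cup A$ in (3) gives
$$|A|\le\frac a{2M}|N_{2u}(A)|\le a/2.$$

Problem (3) is a maximum closure problem, so one minimum cut solves it (Picard, 1976). The entire ranking requires $O(n^2\log^2n)$ minimum cuts and $O(\log n)$ linear programs.

## 3 Theoretical Properties

Throughout, $\lesssim$ hides a constant depending only on $\varepsilon$. In particular, it does not depend on $p$, $m$, $n$ or the metric space.

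**Definition 1 (Resilience).** For a probability measure $P$, let
$$\rho_p(P,\alpha)=\sup\Big\{W_p(P,Q):Q\text{ is a probability measure with }Q\le\tfrac1{1-\alpha}P\Big\}.$$

### 3.1 Optimality of the Estimator

**Theorem 1 (Universal Ranking).** *Let $0\le m\le0.49n$ and $\alpha=m/n$. Suppose that the observed sample differs from $x_1,\dots,x_n$ in at most $m$ places. Then, for every probability measure $P^*$ and every $p\in[1,\infty]$, the `ExactWR` ranking satisfies*
$$W_p(\widehat P_m,P^*)\lesssim\rho_p(P^*,\alpha)+W_p(P_n,P^*).$$

The statement is deterministic. It therefore covers dependent samples and small perturbations of all the points, whose effects enter through $W_p(P_n,P^*)$. Taking $P^*=P_n$ shows that the clean sample itself is recovered to within a constant multiple of its resilience.

The resilience term cannot be improved for any distribution, even if the estimator is told $p$, $m$ and two candidates for the truth.

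**Theorem 2 (Lower Bound at Every Distribution).** *Let $p<\infty$, let $P^*$ have a finite $p$-th moment, and let $1\le m\le0.49n$. There is a probability measure $P'\le P^*/(1-\alpha)$ with $\rho_p(P',\alpha)\lesssim\rho_p(P^*,\alpha)$ and the following property. For every estimator $\widehat P$, there are $P\in\{P^*,P'\}$ and an adversary replacing at most $m$ of $n$ independent draws from $P$ such that*
$$\mathbb E\,W_p(\widehat P,P)\ge\rho_p(P^*,\alpha)/8 .$$

Our optimality claim concerns this contamination term. The other term in Theorem 1 is the error of the empirical measure on uncorrupted data.

### 3.2 Guarantees in Polynomial Time

**Definition 2 (Intrinsic Dimension).** Let $\kappa$ be the logarithm of the largest number of points among $x_1,\dots,x_n$ whose pairwise distances all lie in $(s,16s]$ for some $s>0$.

This is a packing form of the doubling dimension. We always have $\kappa\le\log n$. If the clean points lie in a $k$-dimensional normed space, a volume comparison gives $\kappa\le k\log33$. The outliers may lie anywhere in $\mathcal X$.

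**Theorem 3 (Polynomial-Time Ranking).** *In the setting of Theorem 1, the `CutWR` ranking satisfies*
$$W_p(\widehat P_m,P^*)\lesssim\Big(1+\frac\kappa p\Big)\big(\rho_p(P^*,\alpha)+W_p(P_n,P^*)\big)\tag{4}$$
*for every $p\in[1,\infty]$. Moreover, if $1\le p\le q<\infty$ and $\int d(x,z)^q\,dP^*(x)\le\sigma^q$ for some $z\in\mathcal X$, then*
$$W_p(\widehat P_m,P^*)\lesssim\sigma\,\alpha^{1/p-1/q}+W_p(P_n,P^*).\tag{5}$$

Thus `CutWR` is optimal up to a constant whenever the clean data have bounded dimension. It is also optimal up to a constant in every metric space when $p\ge\log n$.

In Euclidean space, (5) with $p=1$ and $q=2$ gives the contamination error $\sqrt{\alpha\operatorname{tr}\Sigma}$, where $\Sigma$ is the covariance of $P^*$. This recovers the minimax contamination rate for bounded covariance (Nietert, Cummings and Goldfeld, 2023) without knowledge of $\Sigma$.

### 3.3 Comparison with Wasserstein Filtering

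**Example (Hidden Outliers).** Let $P^*$ be uniform on $[0,1]\times\{0\}\subset\mathbb R^2$, and let $x_i=((i-\frac12)/n,0)$. For $1\le m\le n/100$, replace any $m$ points by $(\frac12,\frac1{10})$. These outliers are closer to the center than most clean points.

Trimming $P^*$ by a fraction $\alpha$ changes its distribution function, and hence its quantiles, by at most $\alpha$. So $\rho_p(P^*,\alpha)\le\alpha$. Both versions of WR therefore have error $O(\alpha)$ in every $W_p$, including $W_\infty$.

Let $\mathrm{WF}_q$ retain the $n-m$ points whose empirical measure is farthest in $W_q$ from the observed empirical measure.

**Proposition 1.**

1. *In the example, $\mathrm{WF}_1$ has $W_p$ error at least $\alpha^{1/p}/20$ for every $p$.*
2. *Let $1<q<\infty$, $n\ge5$ and $m=2$. There is a clean sample in $[0,1]$ for which two replacements make the $W_1$ error of $\mathrm{WF}_q$ arbitrarily large.*

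## 4 Conclusion

Robust distribution learning in Wasserstein distance reduces to computing one ranking. The analyst chooses only where to cut it, and the retained sample is then optimal up to a constant for every $W_p$ at that contamination level. The proof also shows that the retained outliers can be projected onto clean points with bounded multiplicity and small total cost. A form of the local projection property assumed by Xu, Chen and Huang can therefore be enforced by the filter.

Two limitations remain. The dimension-free constant of Theorem 1 uses exhaustive search, and we do not settle whether the factor $1+\kappa/p$ can be avoided in polynomial time. We have also not optimized the constants or evaluated the method numerically.

## Supplementary Material

Fix $1\le m\le(\frac12-\varepsilon)n$ and $p<\infty$. Let $Y$ be the clean sample. Choose a set $T$ of exactly $n-m$ unchanged points, regarded as a subset of both $X$ and $Y$. The $m$ points of $X\setminus T$ are called outliers. Let $\rho$ be any positive number with $\rho\ge\rho_p(P_n,\alpha)$, and put
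$$r_0=\rho\,\alpha^{-1/p},\qquad L=\min\{70m,\ (1-\varepsilon/2)n\}.$$
Then $L-2m\ge\varepsilon m$ and $n-L\ge\varepsilon m$. None of these objects is known to the algorithm.

### A.1 Geometry of the Clean Sample

**Lemma 1 (No Wide Gaps).** *Let $g$ be 1-Lipschitz on $Y$, and let $s<t$. Suppose that at least $\varepsilon m$ points have $g\le s$, at least $\varepsilon m$ have $g\ge t$, and at most $70m$ have $s<g<t$. Then $t-s\lesssim r_0$.*

*Proof.* Put $w=\varepsilon m$, and divide $(s,t)$ into $\lceil280/\varepsilon\rceil$ equal open intervals. One of them, $(s',t')$, contains the values of only $v\le w/4$ points. Let $A$ be the smaller of the sets $\{g\le s'\}$ and $\{g\ge t'\}$, and let $A'$ be the other. Then $w\le|A|\le n/2$.

Remove mass $w/n$ evenly from $A$ and renormalize. This gives $Q\le P_n/(1-\alpha)$ with
$$P_n(A)-Q(Y\setminus A')=\frac{|A|}n-\frac{|A|+v-w}{n-w}=\frac{n(w-v)-|A|w}{n(n-w)}\ge\frac w{4n}.$$
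Every coupling of $P_n$ and $Q$ moves at least this much mass from $A$ to $A'$. Hence $(t'-s')^p\,w/(4n)\le\rho^p$, and so $t'-s'\le4r_0/\varepsilon$. ∎

**Lemma 2 (Growth Profile).** *There is a nonincreasing function $r:(0,\infty)\to[r_0,\infty)$ with the following properties.*

1. *If $A\subseteq Y$ and $|A|\ge a>0$, then at least $L$ points of $Y$ lie within distance $r(a)$ of $A$.*
2. *For every $\eta\in(0,1]$,*
$$\Big(\frac1n\sum_{a=1}^{2m}r(\eta a)^p\Big)^{1/p}\lesssim\eta^{-1/p}\rho .$$

*Proof.* For $j\in\mathbb Z$, let $A_j\subseteq Y$ be a largest set having at most $\varepsilon m$ points of $Y$ within distance $2^j$. The sizes $a_j=|A_j|$ are nonincreasing, are at most $\varepsilon m$, and vanish for large $j$.

Group the indices with $a_j\ge1$ into classes according to $\lfloor\log_2a_j\rfloor$. Let $I$ contain the last index of each class, and define
$$\varphi(y)=\max_{j\in I}\big(2^{j-1}-d(y,A_j)\big)_+ ,$$
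with $\varphi=0$ if $I$ is empty. This function is 1-Lipschitz.

The support of its $j$-th term has at most $\varepsilon m$ points within distance $2^{j-1}$, so that support has size at most $a_{j-1}$. A given class contains $j-1$ for at most two indices $j\in I$, because either $j$ or $j-1$ must be its last index. Summing over the dyadic classes gives
$$|\operatorname{supp}\varphi|\le\sum_{j\in I}a_{j-1}\le2\cdot3\varepsilon m\le m.$$
Deleting this support and renormalizing forces each $y$ to move at least $\varphi(y)$. Therefore
$$\sum_{y\in Y}\varphi(y)^p\le n\rho^p.\tag{6}$$

If $a_j\ge1$, the last index $j'\ge j$ of its class satisfies $a_{j'}>a_j/2$. Thus more than $a_j/2$ points have $\varphi\ge2^{j-1}$.

Set $\varphi^{(i)}=0$ for $i>n$. Given $A$ with $|A|\ge a$, put $s=4\varphi^{(\lceil a/2\rceil)}+r_0$. Then more than $\varepsilon m$ points lie within distance $s$ of $A$. Otherwise, choosing $j$ with $2^j\le s<2^{j+1}$ would give $a_j\ge a$, and hence $\varphi^{(\lceil a/2\rceil)}\ge2^{j-1}>s/4$, a contradiction.

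Let $t$ be the $\lceil L\rceil$-th smallest value of $d(\cdot,A)$ on $Y$. At least $n-L\ge\varepsilon m$ points have value at least $t$, and fewer than $L\le70m$ have a smaller value. Lemma 1 gives $t\le s+Cr_0$.

Part 1 now holds with $r(a)=4\varphi^{(\lceil a/2\rceil)}+(C+1)r_0$. As $a$ runs through the positive integers, $\lceil\eta a/2\rceil$ takes each value at most $3/\eta$ times. Part 2 follows from (6) and the identity $mr_0^p=n\rho^p$. ∎

Since $|Y\setminus T|=m$, part 1 has the following consequence:
$$A\subseteq T,\quad s\ge r(a),\quad|N_s(A)\cap T|<L-m\quad\Longrightarrow\quad|A|<a.\tag{7}$$

**Lemma 3 (Bounded Reweighting).** *Let $B\ge1$, and let $\nu=fP_n$ be a probability measure with $1/B\le f\le B$ and $\int|f-1|\,dP_n\le B\alpha$. Then $W_p(\nu,P_n)\le2\lceil2B^2\rceil\rho$.*

*Proof.* The functions $f_\pm=(f-1)_\pm/B$ take values in $[0,1]$ and have a common integral $\beta\le\alpha$. The probability measures $\mu_\pm=(1-f_\pm)P_n/(1-\beta)$ are at most $P_n/(1-\alpha)$, so $W_p(\mu_+,\mu_-)\le2\rho$. With $c=B(1-\beta)$, we have $\nu-P_n=c(\mu_--\mu_+)$.

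Let $N=\lceil2B^2\rceil$ and $\nu_i=P_n+\frac iN(\nu-P_n)$. Then $\nu_i\ge P_n/B\ge\frac cN\mu_+$. We can therefore obtain $\nu_{i+1}$ from $\nu_i$ by transporting $\frac cN\mu_+$ to $\frac cN\mu_-$ and leaving the other mass in place. Each of these $N$ steps has $W_p$ cost at most $2\rho$. ∎

**Lemma 4 (Local Projection).** *Let $\psi\ge r$ on $\{1,\dots,2m\}$, and let $V\subseteq Y$ satisfy $|Y\setminus V|\le2m$. Let $U$ be a collection of at most $m$ further points. Suppose that every nonempty $A\subseteq U$ has at least $L$ points of $Y$ within distance $\psi(|A|)$. Then the uniform measure $\mu$ on $V\sqcup U$ satisfies*
$$W_p(\mu,P_n)\lesssim\rho+\Big(\frac1n\sum_{a=1}^{2m}\psi(a)^p\Big)^{1/p}.$$

*Proof.* Put $\Lambda=\lceil3/\varepsilon\rceil$. We assign the points of $U$ one at a time to points of $V$, using each target at most $\Lambda$ times.

Suppose that $a$ points remain unassigned. At least $L-2m\ge\varepsilon m$ points of $V$ lie within distance $\psi(a)$ of this remaining set, and at most $2m/\Lambda<\varepsilon m$ targets are full. So one more assignment can be made, at distance at most $\psi(a)$. By Lemma 2, the same procedure gives a separate assignment of $Y\setminus V$ to $V$.

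Call $1/(|V|+|U|)$ a unit of mass. Move the unit at each point of $U$ to its target. For each $y\in Y\setminus V$, move $1/(2\Lambda)$ units from its target to $y$. No point of $V$ sends more than half a unit. Since $|V|\ge2\varepsilon n$, the resulting measure $\nu$ on $Y$ satisfies
$$W_p^p(\mu,\nu)\le\frac1{\varepsilon n}\sum_{a=1}^{2m}\psi(a)^p.$$

Every point of $Y$ now carries between $1/(2\Lambda)$ and $\Lambda+1$ units, and all but at most $5m$ points carry exactly one. The ratio $n/(|V|+|U|)$ lies in $[\frac23,\frac1{2\varepsilon}]$ and differs from $1$ by at most $\alpha/\varepsilon$. Lemma 3 therefore applies to $\nu$, with $B$ depending only on $\varepsilon$. ∎

### A.2 Certificates and Scores

The next lemma is a version for nets of Lemma 3.1 of Mendel and Naor (2007).

**Lemma 5 (Padded Partitions).** *Let $u>0$ and $K\ge8$. There is a random partition of $T$ into cells of diameter at most $u$ such that each $x\in T$ is padded with probability at least $e^{-8\kappa/K}$. Here $x$ is padded if its cell contains all points of $T$ within distance $u/K$ of $x$.*

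*Proof.* Take as centers a maximal subset of $T$ with pairwise distances greater than $u/8$. Order the centers uniformly at random, and independently draw $R$ uniformly from $[u/4,u/2]$. Assign each point to the first center within distance $R$.

Fix $x$, put $s=u/K$, and let $F(t)$ be the logarithm of the number of centers within distance $t$ of $x$. Then $0\le F\le\kappa$ on $[u/8,u]$. The point $x$ is padded if the first center within distance $R+s$ of it lies within distance $R-s$. By Jensen's inequality, this has probability
$$\mathbb E\,e^{F(R-s)-F(R+s)}\ge\exp\Big(-\frac4u\int_{u/4}^{u/2}\big(F(t+s)-F(t-s)\big)dt\Big)\ge e^{-8s\kappa/u}.\qquad∎$$

Call $M$ *admissible* if $\min\{2m,n/2\}\le M\le\min\{32m,n/2\}$. Such an $M$ satisfies
$$M-m\ge\varepsilon M,\qquad M<L-m.\tag{8}$$

**Lemma 6 (Certificate Radii).** *Let $M$ be admissible, and let $a\in\mathcal A_M$.*

1. *`ExactWR` has $u_a\le r(\varepsilon a)$.*
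2. *`CutWR` has $u_a\le K\,r(\varepsilon e^{-8\kappa/K}a/20)$ for every $K\ge8$.*
3. *`CutWR` has $u_a\le2R$ if some ball of radius $R$ contains all but at most $\varepsilon m$ points of $Y$.*

*Proof. Part 1.* Put $u=r(\varepsilon a)$. Take a maximal family $A_1,\dots,A_v$ of disjoint $2u$-isolated sets of size $a$, and let $A$ be their union. Maximality gives (C2) for $(u,A)$.

Each $N_u(A_i)$ is $u$-isolated. By (7) and (8), it contains fewer than $\varepsilon a$ points of $T$. Thus each $A_i$ contains at least $(1-\varepsilon)a$ outliers, and $va\le m/(1-\varepsilon)$. It follows that
$$|N_u(A)|\le m+\varepsilon va\le\frac m{1-\varepsilon}\le M,$$
which is (C1).

For the remaining parts, let $u$ be the claimed bound, let $A=D(u)$, and let $E=N_u(A)\cap T$. By (8), it suffices to prove $|E|\le\varepsilon M$, since then $|N_u(A)|\le m+|E|\le M$.

*Part 2.* Put $\delta=e^{-8\kappa/K}$ and $\eta=\varepsilon\delta/20$, so that $u/K=r(\eta a)$. The maximum in (3) is nonnegative, and hence $|N_{2u}(A)|\le2M|A|/a$.

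By Lemma 5, some partition pads at least $\delta|E|$ points of $E$. A cell meeting $E$ lies in $N_{2u}(\{x\})$ for some $x\in A$. It therefore has at most $M$ points and is contained in $N_{2u}(A)$.

Merge these cells into groups of at most $M$ points, until at most one group has $M/2$ points or fewer. The number of groups is then at most $4|A|/a+1$. Within a group, the padded points have all their $u/K$-neighbors in $T$ inside that group. By (7), there are fewer than $\eta a$ of them. Since $|A|\le M+|E|$ and $a\le M$, we obtain
$$\delta|E|\le\eta\,(4|A|+a)\le\frac{\varepsilon\delta}{20}\,(4|E|+5M).$$
This implies $|E|\le\varepsilon M$.

*Part 3.* Every point of $E$ is within distance $u$ of a $2u$-isolated point, so it is itself $u$-isolated. The given ball contains at least $n-m-\varepsilon m>n/2$ points of $T$, at mutual distances at most $u=2R$. None of these is $u$-isolated. Hence $|E|\le\varepsilon m\le\varepsilon M$. ∎

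**Lemma 7 (Properties of the Score).** *For every $M\in[1,n/2]$ and any certificates, the maximum in (1) is attained, and the following hold.*

1. *$|\operatorname{supp}h_M|\le(1+\varepsilon/2)M$.*
2. *For every $A\subseteq X$ with $1\le|A|\le M$, there is a size $a\in\mathcal A_M$ with $a\ge\varepsilon|A|/40$ such that $|N_R(A)|>M$ for every positive $R\ge\max\{4\max_Ah_M,\ 8u_a\}$.*

*Proof.* Let $a'<a$ be consecutive selected sizes. Since $2u_a\le u_{a'}$, the set $D_{a'}$ is $2u_a$-isolated, and (C2) gives $|D_{a'}\setminus D_a|<a$. The last selected set has at most $M$ points, and the sizes other than $1$ sum to at most $\varepsilon M/4$. Hence
$$|D|\le(1+\varepsilon/4)M.$$
In particular, $|D|<\lambda|X\setminus D|$. Subtracting $\min h$ from $h$ therefore cannot decrease the objective in (1), and the maximum is attained by compactness.

*Part 1.* Compare $h=h_M$ with $(h-t)_+$ for small $t>0$. Optimality gives $\lambda\,|\operatorname{supp}h\setminus D|\le|D|$. So at most $\varepsilon M/4$ points of the support lie outside $D$.

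*Part 2.* Let $a$ be the largest size with $(2\lambda+1)(a-1)<|A|$; the size $1$ always qualifies. Either $(2\lambda+1)(2a-1)\ge|A|$ or $2a>\varepsilon M/8$. In both cases $a\ge\varepsilon|A|/40$. The selection rule provides a selected size $a'\le a$ with $u_{a'}\le2u_a$.

Suppose that $A$ is $R$-isolated. Then $N_{R/2}(A)$ is $R/2$-isolated, and $R/2\ge2u_{a'}$. By (C2), this neighborhood has at most $a-1$ points outside $D$. Consider the feasible function
$$h'=\max\{h,\ R/2-d(\cdot,A)\}.$$
The difference $h'-h$ lies in $[0,R/2]$, vanishes outside $N_{R/2}(A)$, and is at least $R/4$ on $A$. Optimality of $h$ gives
$$\frac R4\,|A\cap D|\le\lambda(a-1)\frac R2 .$$
Thus $|A|\le(2\lambda+1)(a-1)$, contrary to the choice of $a$. ∎

### A.3 Analysis of the Ranking

Let $S$ be the set retained after deleting the first $m$ entries, and let $b=|S\setminus T|$ be the number of retained outliers. Exactly $b$ points of $T$ are deleted. The next lemma shows that positions spent at lower levels do no harm at level $m$.

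**Lemma 8 (Retained Points Have Small Scores).** *If $b\ge1$, there is an admissible $M=M_j$ such that $\max_Sh_M\lesssim r(b/10)$.*

*Proof.* Put $J=j(m)$, so that $4^{J-1}<m\le4^J$. Then $M_J$ is admissible, and so is $M_{J-1}$ when $J\ge1$.

*Step 1: $\theta_J\lesssim r_0$.* Consider an integer $\ell$ in the maximum defining $\theta_J$. Then $m\le4^J<n/8$. Put $g=g_{j(\ell)}$.

More than $3m$ observed points have $g\ge g^{(\ell-4^J)}$. More than $3n/8>3m$ have $g\le g^{(\ell+4^J)}$. Fewer than $8m$ have values strictly between these two. Extend $g$ to a 1-Lipschitz function on $\mathcal X$. Passing from $X$ to $Y$ changes each count by at most $m$, so Lemma 1 bounds the gap by $Cr_0$.

*Step 2: fewer than $b/2$ points of $T$ have $g_J>r(b/10)$.* By Lemma 7, the scores of the levels $j\le J$ with $4^j\le n/64$ have total support at most $\min\{64m,n/4\}$. There are at most four other levels $j\le J$, because $4^J<2n$. Each of them has support at most $\min\{48m,(\frac12+\frac\varepsilon4)n\}$.

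Thus $g_J$ is the maximum of at most five nonnegative 1-Lipschitz functions $f$, each supported on fewer than $L-m$ points. For $t=r(b/10)$, we have $N_t(\{f>t\})\subseteq\operatorname{supp}f$. By (7), each set $\{f>t\}$ contains fewer than $b/10$ points of $T$.

*Step 3: counting positions.* Let $F_i$ be the list after iteration $i$ of Algorithm 1, with $F_0=\emptyset$. Define
$$t_i=\max\Big\{\theta_{j(i)},\ \max_{X\setminus F_i}h_{M_{j(i)}}\Big\}.$$
Every point appended in iteration $i$ has $h_{M_{j(i)}}\ge t_i$. If $t_i>\theta_{j(i)}$, then $|F_i|=i$.

Put $s=\max\{\theta_J,\ 2r(b/10)\}$. By Step 1, $s\lesssim r(b/10)$. Since $S$ is disjoint from $F_i$ for $i\le m$, it suffices to find $i\le m$ with $j(i)\ge J-1$ and $t_i\le s$.

Suppose that there is none. Then $t_m>s\ge\theta_J$, so $F_m$ is the whole deleted set and contains $b$ points of $T$. Let $i<m$ be the last iteration with $t_i\le s$, or $0$ if there is no such iteration. All points of $F_m\setminus F_i$ have $g_J>s$. By Step 2, fewer than $b/2$ of them belong to $T$. Hence $i\ge|F_i|>b/2$.

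In particular $i\ge1$, and our supposition forces $j:=j(i)\le J-2$. Then $m>4^{j+1}$, so $\ell=m$ occurs in the maximum defining $\theta_j$. Since $|F_m\setminus F_i|\ge m-4^j$, we have $g_J^{(m-4^j)}>s$. Using $\theta_j\le t_i\le s$ in (2), we obtain
$$g_J^{(m+4^j)}\ge g_J^{(m-4^j)}-\theta_j/2>s/2\ge r(b/10).$$
There are only $m$ outliers. So at least $4^j\ge i>b/2$ points of $T$ have $g_J>r(b/10)$, contradicting Step 2. ∎

**Lemma 9 (From Certificates to Error).** *Let $K\ge1$, $\eta\in(0,1]$ and $\tau\ge0$. Suppose that $u_a\le K\,r(\eta a)+\tau$ for every admissible $M_j$ and every $a\in\mathcal A_{M_j}$. Then*
$$W_p(\widehat P_m,P_n)\lesssim K\eta^{-1/p}\rho+\alpha^{1/p}\tau .$$

*Proof.* Put $\chi(a)=K\,r(\varepsilon\eta a/40)+\tau$. Let $A\subseteq S\setminus T$ be nonempty, and take $M$ from Lemma 8. Since $|A|\le b$ and $r$ is nonincreasing, $\max_Ah_M\lesssim\chi(|A|)$.

By Lemma 7, more than $M$ observed points lie within distance $C\chi(|A|)$ of $A$. By (8), at least $\varepsilon m$ of them belong to $T$. By Lemma 2, at least $L$ points of $Y$ lie within a further distance $r(\varepsilon m)\le\chi(|A|)$.

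Apply Lemma 4 with $V=S\cap T$, $U=S\setminus T$ and $\psi=(C+1)\chi$. This is valid because $|Y\setminus V|=m+b\le2m$, and it includes the case $U=\emptyset$. Part 2 of Lemma 2 bounds the resulting sum. ∎

### A.4 Proofs of the Main Results

We use the stability of resilience:
$$\rho_p(\mu,\beta)\le\rho_p(\nu,\beta)+\big(1+(1-\beta)^{-1/p}\big)W_p(\mu,\nu).\tag{9}$$
This is Lemma 4 of Xu, Chen and Huang (2026), whose proof applies to any two probability measures. Given $f\mu\le\mu/(1-\beta)$, multiply an optimal coupling of $\mu$ and $\nu$ by $f$. The new second marginal is at most $\nu/(1-\beta)$, and the $p$-th power cost grows by a factor of at most $1/(1-\beta)$. The triangle inequality gives (9).

**Proof of Theorem 1.** The case $m=0$ is trivial. Otherwise, combine part 1 of Lemma 6 with Lemma 9, taking $K=1$, $\eta=\varepsilon$ and $\tau=0$. Letting $\rho$ decrease to $\rho_p(P_n,\alpha)$ gives
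$$W_p(\widehat P_m,P_n)\lesssim\rho_p(P_n,\alpha).$$
The theorem for $p<\infty$ follows from (9) and the triangle inequality. Neither the ranking nor the constant depends on $p$. Since $W_p$ increases to $W_\infty$ and $\rho_p\le\rho_\infty$, the case $p=\infty$ follows in the limit. ∎

**Proof of Theorem 2.** We first show that
$$\rho_p(P^*,2\alpha)\lesssim\rho_p(P^*,\alpha).\tag{10}$$
For an empirical measure $P_n$, the convex function $Q\mapsto W_p^p(P_n,Q)$ attains its maximum over $Q\le P_n/(1-2\alpha)$ at an extreme point. Such a point is the uniform measure on a set $V$ of $n-2m$ sample points. Lemma 4 with $U=\emptyset$ and $\psi=r$, together with Lemma 2, proves (10) for $P_n$. For general $P^*$, approximate it in $W_p$ by empirical measures whose sizes are multiples of $n$, and use (9).

Choose $P'\le P^*/(1-\alpha)$ with $W_p(P',P^*)\ge\rho_p(P^*,\alpha)/2$. Since $(1-\alpha)^2\ge1-2\alpha$,
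$$\rho_p(P',\alpha)\le\rho_p(P^*,\alpha)+\rho_p(P^*,2\alpha)\lesssim\rho_p(P^*,\alpha).$$

The rest is the standard two-point argument. The total variation distance between $P'$ and $P^*$ is at most $\alpha$. Couple the two samples coordinatewise so that the number of disagreements is stochastically dominated by $\mathrm{Bin}(n,m/n)$. With probability at least $1/2$, this number is at most $m$.

Under $P'$, the adversary substitutes the coupled $P^*$ sample whenever this event occurs. Under $P^*$, it does nothing. On this event the estimator sees the same data in both cases, so its two errors sum to at least $W_p(P',P^*)$. Taking expectations proves the claim. ∎

**Proof of Theorem 3.** In part 2 of Lemma 6, take $K=8(1+\kappa/p)$, and put $\eta=\varepsilon e^{-8\kappa/K}/20$. Since $8\kappa/K\le p$, we have $\eta^{-1/p}\le20e/\varepsilon$. Lemma 9 and (9) give (4) for finite $p$. The case $p=\infty$ again follows in the limit.

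For (5), let $Q\le P^*/(1-\alpha)$ and write $P^*=(1-\alpha)Q+\alpha Q'$. Both $Q$ and $Q'$ are at most $P^*/\alpha$, so both lie within $W_q$ distance $\sigma\alpha^{-1/q}$ of the point mass at $z$. Also, $W_p(P^*,Q)\le\alpha^{1/p}W_p(Q',Q)$. Hence
$$\rho_p(P^*,\alpha)\le2\sigma\alpha^{1/p-1/q}.$$
Put $\beta=\varepsilon\alpha/2$ and $R=\sigma\beta^{-1/q}+W_p(P_n,P^*)\beta^{-1/p}$. Applying Markov's inequality twice, under an optimal coupling, shows that at most $2\beta n=\varepsilon m$ points of $Y$ are farther than $R$ from $z$. By part 3 of Lemma 6, we may apply Lemma 9 with $K=\eta=1$ and $\tau=2R$. Together with (9), this proves (5). ∎

**Proof of Proposition 1.** *Part 1.* Let $\widetilde P_n$ be the observed empirical measure, and let $P_A$ and $P_S$ be the uniform measures on the deleted and retained sets. Then
$$\widetilde P_n-P_S=\frac\alpha{1-\alpha}\,(P_A-\widetilde P_n).$$
By Kantorovich duality, $\mathrm{WF}_1$ therefore maximizes $W_1(P_A,\widetilde P_n)$.

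We have $W_1(\widetilde P_n,P^*)\le2\alpha$. The $m$ leftmost unchanged points lie in $[0,2\alpha]\times\{0\}$, so their uniform measure is at distance at least $\frac12-2\alpha$ from $P^*$. The maximizer consequently satisfies $W_1(P_A,P^*)\ge\frac12-6\alpha$.

The mean distance to a draw from $P^*$ is at most $0.5$ for a clean point and at most $0.35$ for an outlier. If a fraction $\beta$ of $A$ consists of outliers, the independent coupling gives $W_1(P_A,P^*)\le\frac12-0.15\beta$. Thus $\beta\le40\alpha\le0.4$. Mass at least $0.6\alpha$ remains at distance $1/10$ from the support of $P^*$, which proves the bound.

*Part 2.* Take $n-1$ clean points at $0$ and one at $1$. Replace two of the zeros by $-R$ and $Z$, where $R,Z>1$. There are three cases for the objective $W_q^q(\widetilde P_n,P_S)$.

- If $Z$ is retained, it needs additional mass $\frac1{n-2}-\frac1n\le\frac2{3n}$. The objective is at most $\frac2{3n}(Z+R)^q+(R+1)^q$.
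- If $Z$ is deleted and $1$ is retained, send the mass at $Z$ to $1$. The objective is at most $\frac1n(Z-1)^q+(R+1)^q$.
- If both $Z$ and $1$ are deleted, the objective is at least $Z^q/n$.

Since $q>1$, we have $Z^q-(Z-1)^q\to\infty$ as $Z\to\infty$. For fixed $R$ and large $Z$, the third choice is therefore the unique maximizer. It retains $-R$, so its $W_1$ distance from the clean sample is at least $R/n$. Finally, $R$ is arbitrary. ∎
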